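\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,array,tabularx,enumitem,float,cite,hyperref}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\weak}{\rightharpoonup}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}

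\title{\textbf{Projection-Free Strong Convergence for Point-to-Set
Variational Inequalities in Reflexive Banach Spaces, with Optimal Gap Rates}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variational inequalities with a point-to-set maximal monotone
operator and a continuous convex inequality constraint. D\'iaz Mill\'an
recently obtained strong convergence to the nearest solution without
projecting onto the feasible set. That theorem requires a Hilbert space and an
oracle that approximately evaluates the Minty gap. We remove both
requirements. The Anchored Separation Averaging Algorithm (ASAA) uses, per
iteration, one arbitrary element of the operator or one subgradient of the
constraint. It converges strongly to the nearest solution in every reflexive,
strictly convex space with the Kadec--Klee property. After renorming, this
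covers all reflexive spaces. The proof needs no uniform convexity, no
boundedness on bounded sets, and no knowledge of a Slater point. If the
modulus of convexity has power type $q$, a refinement preserves strong
convergence and gives a last-iterate Minty-gap bound $O(N^{-1/q})$ after $N$
evaluations. This order is optimal, with no logarithmic loss. For $q=2$, a
single scheme also attains distance $O(N^{-1/2})$ whenever the operator is
strongly monotone, compared with the earlier best-iterate $O(N^{-1/4})$.
Finally, D\'iaz Mill\'an's own algorithm is shown to converge when its oracle
is replaced by an explicit forward candidate.
\end{abstract}

\section{Introduction}

Monotone variational inequalities describe convex programmes, saddle-point
problems, and equilibria, often in function spaces that are not Hilbertian.
Let $X$ be a real Banach space and let $T:X\rightrightarrows X^*$ be maximal
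monotone. Our problem is to
\begin{equation}\label{eq:VIP}
 \text{find } x^*\in C \text{ and } v^*\in T(x^*) \text{ with }
 \ip{v^*}{y-x^*}\ge0\qquad\forall y\in C,
\end{equation}
where
\[
 C:=\{x\in X:c(x)\le0\}
\]
for a continuous convex function $c:X\to\R$. We write $S^*$ for the solution
set. Given $x^0\in X$, the aim is to approximate in norm the solution
$P_{S^*}(x^0)$ nearest to $x^0$, using neither projections onto $C$ nor
resolvents of $T$.

Strongly convergent forward methods go back to the iterative regularisation of
Bruck \cite{Bruck} and Bakushinskii and Polyak \cite{BP} in Hilbert space.
Banach-space versions, such as \cite{AKL}, rely on uniform convexity and
smoothness, bounds on the operator, and projections. Proximal and Bregman
methods \cite{KT,BuiCombettes} evaluate resolvents. In Hilbert space,
half-spaces can take the place of $C$, and weighted averages then converge
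weakly \cite{BCI12,BCDM}.

The closest predecessor of this work is the Feasible Separation Projection
Algorithm (FSPA) of D\'iaz Mill\'an \cite{DM}, which builds on the anchored
method of Bello Cruz and Iusem \cite{BCI09}. Its main theorem
\cite[Theorem~4.5]{DM} gives $x^k\to P_{S^*}(x^0)$ in a Hilbert space. It
assumes a known Slater point, subgradients of $c$ that are bounded on bounded
sets of infeasible points, and an oracle returning bounded sequences
$y^k\in C$ and $v^k\in T(y^k)$ with
\begin{equation}\label{eq:oracle}
 [\ip{v^k}{x^k-y^k}]_+\ge\sigma\,[\Phi(x^k)]_+-\varepsilon_k,
 \qquad
 \Phi(x):=\sup_{y\in C,\ w\in T(y)}\ip{w}{x-y},
\end{equation}
where $\sigma>0$ and $\varepsilon_k\to0$. Such an oracle approximately solves
a global, generally nonconcave, maximisation problem. It need not exist: if
$T$ is the rotation of $C=\R^2$ through a right angle, then $\Phi=+\infty$
away from the origin.

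We obtain the same conclusion from arbitrary selections of $T$ in every
reflexive, strictly convex space with the Kadec--Klee property
(Theorem~\ref{thm:main}). The main obstacle is the absence of uniform
convexity. Forward methods are usually analysed through regret bounds with
prescribed step sizes, and such bounds are closely tied to uniform convexity
\cite{SST}. We instead halve each step until the evaluation point moves by
less than a given radius. If the accepted steps were summable, the dual
iterates would converge in norm, and continuity of the duality map at that
single limit would rule out the rejections. A second estimate shows that
enough of the total step length is spent on feasible points with moderate
operator values. This replaces all boundedness assumptions.

The second contribution is quantitative and concerns Hilbert space as well.
In the standard analysis of iterative regularisation, norm convergence
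requires the ratio of step size to regularisation weight to vanish, whereas
the optimal gap bound requires the two to be comparable.
Theorem~\ref{thm:rate} shows that both goals can nevertheless be met by one
sequence. Theorem~\ref{thm:strongmono} adds an $O(N^{-1/2})$ distance bound
under strong monotonicity, which the method does not need to know about.
Lastly, Theorem~\ref{thm:fspa} gives a convergent forward-candidate rule for
FSPA, a problem raised in the conclusion of \cite{DM}.

Several ingredients are inherited. The update is a form of regularised dual
averaging \cite{Nesterov,Xiao}. Switching between the operator and the
constraint follows Polyak \cite{Polyak}, and averaging over the feasible steps
is the accuracy-certificate construction of \cite{NOR}. The refinement uses
the observable lower bound on the distance to a solution that underlies
D-Adaptation \cite{DefazioM}.

Section~\ref{sec:prelim} recalls the background, and Section~\ref{sec:alg}
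states ASAA. Section~\ref{sec:conv} proves strong convergence.
Sections~\ref{sec:rate} and~\ref{sec:sm} contain the rates.
Section~\ref{sec:fspa} returns to FSPA, and Section~\ref{sec:pos} compares the
results with earlier work.

\section{Preliminaries}\label{sec:prelim}

The pairing between $X^*$ and $X$ is $\ip{\cdot}{\cdot}$, and $B[x,R]$ is a
closed ball. The normal cone is
$N_C(x)=\{n\in X^*:\ip{n}{y-x}\le0\ \forall y\in C\}$ for $x\in C$, and is
empty otherwise.

\begin{definition}
The space $X$ is an \emph{E-space} if it is reflexive, strictly convex, and
has the Kadec--Klee property: $x_n\weak x$ and $\norm{x_n}\to\norm{x}$ imply
$x_n\to x$.
\end{definition}

Uniformly convex spaces are E-spaces. In an E-space, every nonempty closed
convex set $S$ has a unique point $P_S(x^0)$ nearest to $x^0$. We shall use
three classical results.

\begin{proposition}\label{prop:facts}
Let $X$ be reflexive.
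\begin{enumerate}[label=(\alph*)]
\item A monotone operator $X\rightrightarrows X^*$ is bounded on some
neighbourhood of each interior point of its domain \cite{Rock69}.
\item If $T$ is maximal monotone, $C$ is closed and convex, and
$\dom T\cap\operatorname{int}C\ne\emptyset$, then $T+N_C$ is maximal monotone
\cite{Rock70}.
\item The space $X$ has an equivalent locally uniformly convex norm
\cite{Troyanski}. With this norm it is an E-space.
\end{enumerate}
\end{proposition}

The next two lemmas are also standard.

\begin{lemma}\label{lem:J}
Let $X$ be an E-space. For $u\in X^*$, the function
$x\mapsto\ip{u}{x}-\frac12\norm{x}^2$ has a unique maximiser $Ju$,
characterised by $\norm{Ju}=\norm{u}$ and $\ip{u}{Ju}=\norm{u}^2$. The duality
map $J:X^*\to X$ is norm-to-norm continuous.
\end{lemma}

\begin{proof}
The function is at most $\frac12\norm{u}^2$, with equality exactly under the
two stated conditions. Reflexivity gives a point satisfying them, and strict
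convexity makes it unique. Let $u_n\to u$. Every weak cluster point $x$ of the
bounded sequence $(Ju_n)$ satisfies $\norm{x}\le\norm{u}$ and
$\ip{u}{x}=\norm{u}^2$, so $x=Ju$. Thus $Ju_n\weak Ju$ and
$\norm{Ju_n}\to\norm{Ju}$, and the Kadec--Klee property applies.
\end{proof}

Because $\Phi$ may be infinite, we work with the scaled Minty gap
\[
 \Gamma(x):=\sup_{y\in C,\ w\in T(y)}
 \frac{[\ip{w}{x-y}]_+}{1+\norm{y-x^0}}.
\]
If $C\subseteq B[x^0,R]$, then $\Gamma\le[\Phi]_+\le(1+R)\Gamma$.

\begin{lemma}\label{lem:minty}
Under the hypotheses of Proposition~\ref{prop:facts}(b),
\[
 S^*=\{x\in C:\ip{w}{x-y}\le0\quad\forall y\in C,\ \forall w\in T(y)\}.
\]
In particular, $S^*$ is closed and convex.
\end{lemma}

\begin{proof}
We follow Minty's argument, as in \cite[Lemma~2.6]{DM}. If $(x^*,v^*)$ solves
\eqref{eq:VIP}, then $\ip{w}{x^*-y}\le\ip{v^*}{x^*-y}\le0$. Conversely, let
$x$ belong to the right-hand side. Then $\ip{w+n}{y-x}\ge0$ whenever
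$w\in T(y)$ and $n\in N_C(y)$. Maximality gives $0\in T(x)+N_C(x)$, that is,
$x\in S^*$.
\end{proof}

\section{Algorithm and standing assumptions}\label{sec:alg}

The following hypotheses are in force from now on.

\begin{assumption}\label{ass:X}
The space $X$ is an E-space.
\end{assumption}

\begin{assumption}\label{ass:c}
The function $c$ is convex and continuous, and $c(s)<0$ for some $s\in X$.
\end{assumption}

\begin{assumption}\label{ass:T}
The operator $T$ is maximal monotone, and $T(z)\ne\emptyset$ whenever
$c(z)<0$.
\end{assumption}

All three hold in the setting of \cite{DM}. ASAA does not use the point $s$,
and $S^*$ may be empty. The problem data are accessed only in the following
way.

\begin{definition}\label{def:cut}
A \emph{normalised cut} at $z\in X$ is a pair $(a,\omega)\in X^*\times[0,1]$
of the form
\[
 (a,\omega)=
 \begin{cases}
 \left(\dfrac{v}{1+\norm{v}},\dfrac{1}{1+\norm{v}}\right)
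   \text{ with } v\in T(z), & c(z)<0,\\[4mm]
 \left(\dfrac{g}{\norm{g}},0\right)
   \text{ with } g\in\partial c(z), & c(z)\ge0.
 \end{cases}
\]
The choice of $v$ or $g$ is arbitrary. Forming one such pair is called an
\emph{evaluation}.
\end{definition}

In the second case $g\ne0$, since $c(s)<c(z)$. In both cases
$\norm{a}+\omega=1$. Part~(c) of the next lemma is a form of the classical
quasi-boundedness estimate for monotone operators \cite{BrowderHess}.

\begin{lemma}\label{lem:cut}
There are constants $r,L>0$ such that every normalised cut $(a,\omega)$ at
every $z\in X$ satisfies:
\begin{enumerate}[label=(\alph*)]
\item $\ip{a}{z-y}\ge\omega\ip{w}{z-y}$ for all $y\in C$ and $w\in T(y)$;
\item $\ip{a}{z-x^*}\ge0$ for all $x^*\in S^*$;
\item $r\le\ip{a}{z-s}+L\omega(1+\norm{z-s})$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $c(z)<0$, then (a) is monotonicity. Otherwise
$\ip{g}{z-y}\ge c(z)-c(y)\ge0$. For (b), apply (a) to a pair $(x^*,v^*)$
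solving \eqref{eq:VIP}, and note that $z\in C$ when $\omega>0$.

By continuity of $c$ and Proposition~\ref{prop:facts}(a), there are $r,M>0$
such that $c<0$ on $B[s,r]$ and all values of $T$ on this ball have norm at
most $M$. For $\norm{e}\le r$, part~(a) with $y=s+e$ gives
\[
 \ip{a}{e}\le\ip{a}{z-s}+\omega M(\norm{z-s}+r).
\]
Take the supremum over $e$ and add $r\omega$ to both sides. Since
$\norm{a}+\omega=1$, this proves (c) with $L=M+Mr+r$.
\end{proof}

\begin{algorithm}[H]
\caption{Anchored Separation Averaging Algorithm (ASAA)}\label{alg:main}
\textbf{Input:} $x^0\in X$. Put $z^0=x^0$, $u^0=0\in X^*$, and $A_0=B_0=1$.
Iteration $k\ge0$ consists of the following steps.
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item Obtain a normalised cut $(a^k,\omega_k)$ at $z^k$.
\item Define
\[
 z^k(\tau)=x^0-J\!\left(\frac{u^k+\tau\sqrt{A_k}\,a^k}{A_k+\tau\omega_k}\right).
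\]
Let $\tau_k$ be the largest $\tau\in\{1,\frac12,\frac14,\ldots\}$ with
$\norm{z^k(\tau)-z^k}\le1/B_k$.
\item Set $z^{k+1}=z^k(\tau_k)$ and
\[
 u^{k+1}=u^k+\tau_k\sqrt{A_k}\,a^k,\quad
 A_{k+1}=A_k+\tau_k\omega_k,\quad
 B_{k+1}=B_k+\tau_k.
\]
\item If $\omega_k=0$, set $x^{k+1}=x^k$. Otherwise set
\[
 x^{k+1}=x^k+\frac{\tau_k\omega_k}{A_{k+1}-1}(z^k-x^k).
\]
\end{enumerate}
\end{algorithm}

\begin{remark}
We have $z^k=x^0-J(u^k/A_k)=z^k(0)$, so Step~2 terminates by
Lemma~\ref{lem:J}. It calls neither $T$ nor $c$. The method stores a fixed
number of vectors. Moreover, $1\le A_k\le B_k$, and
\begin{equation}\label{eq:average}
 x^k=\frac1{A_k-1}\sum_{j<k}\tau_j\omega_jz^j\qquad\text{whenever }A_k>1.
\end{equation}
\end{remark}

\section{Convergence analysis}\label{sec:conv}

Put $h(x):=\frac12\norm{x-x^0}^2$. When $S^*\ne\emptyset$, put
$\bar x:=P_{S^*}(x^0)$ and $\rho:=\norm{\bar x-x^0}$. The letter $K$ denotes a
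finite constant that may change from line to line. In this section it depends
only on $r$, $L$, $\norm{x^0-s}$, and, where it is defined, $\rho$.

\begin{lemma}\label{lem:clock}
The sequence $(B_k)$ tends to $+\infty$.
\end{lemma}

\begin{proof}
Suppose that $B_k\le B<+\infty$ for all $k$. Then $\sum_k\tau_k<+\infty$, and
$A_k$ increases to some $A\in[1,B]$. Since
$\norm{u^{k+1}-u^k}\le\tau_k\sqrt B$, the sequence $(u^k)$ converges in norm to
some $u$. As $\tau_k\to0$, Lemma~\ref{lem:J} shows that $z^k$ and
$z^k(2\tau_k)$ both converge to $x^0-J(u/A)$. However, $\tau_k<1$ for large
$k$, so $2\tau_k$ was rejected in Step~2 and
$\norm{z^k(2\tau_k)-z^k}>1/B$. This is a contradiction.
\end{proof}

Define
\[
 G_k(y):=\sum_{j<k}\tau_j\sqrt{A_j}\,\ip{a^j}{z^j-y},
 \qquad
 V_k:=\sum_{j<k}\tau_j\omega_jh(z^{j+1}).
\]

\begin{lemma}\label{lem:regret}
For all $k\ge0$ and $y\in X$,
\begin{align}
 G_k(y)+V_k&\le A_kh(y)+3\sqrt{B_k},\label{eq:regret1}\\
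 \sum_{j<k}\tau_j\ip{a^j}{z^j-y}&\le3\sqrt{B_k}\,(1+h(y)).\label{eq:regret2}
\end{align}
\end{lemma}

\begin{proof}
If $1\le P\le P'\le P+1$, then $\sqrt{P'}+\sqrt P\le3\sqrt P$, and hence
$(P'-P)/\sqrt P\le3(\sqrt{P'}-\sqrt P)$. Telescoping gives
\begin{equation}\label{eq:sums}
 \sum_{j<k}\frac{\tau_j\omega_j}{\sqrt{A_j}}\le3(\sqrt{A_k}-1),
 \qquad
 \sum_{j<k}\frac{\tau_j}{B_j}\le
 E_k:=\sum_{j<k}\frac{\tau_j\sqrt{A_j}}{B_j}
 \le\sum_{j<k}\frac{\tau_j}{\sqrt{B_j}}\le3\sqrt{B_k}.
\end{equation}

The function $\Psi_k:=A_kh-G_k$ differs from $A_kh+\ip{u^k}{\cdot}$ by a
constant. By Lemma~\ref{lem:J}, its minimiser is $z^k$. This fact and the test
in Step~2 yield
\begin{align*}
 \Psi_{k+1}(z^{k+1})
 &=\Psi_k(z^{k+1})+\tau_k\omega_kh(z^{k+1})
   +\tau_k\sqrt{A_k}\,\ip{a^k}{z^{k+1}-z^k}\\
 &\ge\Psi_k(z^k)+\tau_k\omega_kh(z^{k+1})-\tau_k\sqrt{A_k}/B_k.
\end{align*}
Since $\Psi_0(z^0)=0$, we obtain $\Psi_k(y)\ge\Psi_k(z^k)\ge V_k-E_k$, or
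\begin{equation}\label{eq:regret0}
 G_k(y)+V_k\le A_kh(y)+E_k.
\end{equation}
This proves \eqref{eq:regret1}.

Now fix $y$ and let
\[
 \beta_j:=\tau_j\Bigl(\sqrt{A_j}\,\ip{a^j}{z^j-y}-\omega_jh(y)
 -\sqrt{A_j}/B_j\Bigr).
\]
By \eqref{eq:regret0} and $V_k\ge0$, all partial sums of $(\beta_j)$ are at
most $h(y)$. The weights $A_j^{-1/2}$ are positive and nonincreasing, and the
first is $1$. Summation by parts therefore gives
$\sum_{j<k}A_j^{-1/2}\beta_j\le h(y)$. Equivalently,
\[
 \sum_{j<k}\tau_j\ip{a^j}{z^j-y}
 \le h(y)\Bigl(1+\sum_{j<k}\frac{\tau_j\omega_j}{\sqrt{A_j}}\Bigr)
 +\sum_{j<k}\frac{\tau_j}{B_j},
\]
and \eqref{eq:regret2} follows from \eqref{eq:sums}.
\end{proof}

Infeasible points do not contribute to $A_k$, and large operator values
contribute little. The next lemma shows that $A_k$ still grows fast enough.

\begin{lemma}\label{lem:compare}
For all $k$, one has $B_k\le KA_k^{3/2}$.
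\end{lemma}

\begin{proof}
Let $D_k:=1+\sum_{j<k}\tau_j\omega_j(1+\norm{z^j-s})$, so that $D_k\ge A_k\ge1$.
Sum Lemma~\ref{lem:cut}(c) with weights $\tau_j$ and use \eqref{eq:regret2}:
\[
 r(B_k-1)\le3\sqrt{B_k}\,(1+h(s))+LD_k.
\]
The first term on the right is at most $rB_k/2+K$. Hence $B_k\le KD_k$.

Lemma~\ref{lem:cut}(c) also gives $G_k(s)\ge-L\sqrt{A_k}\,D_k$. By
\eqref{eq:regret1},
\[
 V_k\le A_kh(s)+3\sqrt{B_k}+L\sqrt{A_k}\,D_k\le K\sqrt{A_k}\,D_k.
\]
Finally, $\norm{z^j-z^{j+1}}\le1$ and the Cauchy--Schwarz inequality imply
\[
 D_k\le(2+\norm{x^0-s})A_k+\sqrt{2A_kV_k}
 \le KA_k+KA_k^{3/4}D_k^{1/2}
 \le KA_k^{3/2}+\tfrac12D_k.
\]
Thus $D_k\le KA_k^{3/2}$, and the claim follows.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:X}--\ref{ass:T} hold, and let $(x^k)$ be generated by
ASAA with arbitrary selections.
\begin{enumerate}[label=(\alph*)]
\item For all large $k$, one has $A_k>1$, $c(x^k)<0$, and
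\begin{equation}\label{eq:certificate}
 \ip{w}{x^k-y}\le\mathcal E_k(1+h(y))\qquad\forall y\in C,\ \forall w\in T(y),
\end{equation}
where the computable quantity $\mathcal E_k:=3\sqrt{B_k}/(A_k-1)$ tends to
zero.
\item If $S^*\ne\emptyset$, then $(x^k)$ converges strongly to
$\bar x=P_{S^*}(x^0)$, and $\sup_k\norm{x^k-x^0}\le K$.
\item If $S^*=\emptyset$, then $\norm{x^k}\to+\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:clock} and~\ref{lem:compare} give $A_k\to+\infty$, and
$\mathcal E_k\le KA_k^{-1/4}$ when $A_k\ge2$. For $A_k>1$, formula
\eqref{eq:average} expresses $x^k$ as a convex combination of points at which
$c<0$. By Lemma~\ref{lem:cut}(a),
\[
 (A_k-1)\ip{w}{x^k-y}\le\sum_{j<k}\tau_j\ip{a^j}{z^j-y}.
\]
Together with \eqref{eq:regret2}, this proves (a).

Since $C$ is weakly closed, (a) and Lemma~\ref{lem:minty} show that the limit
of every weakly convergent subsequence of $(x^k)$ lies in $S^*$. By
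reflexivity, there can be no bounded subsequence when $S^*=\emptyset$. This
proves (c).

Let $S^*\ne\emptyset$. Lemma~\ref{lem:cut}(b) gives $G_k(\bar x)\ge0$, so
$2V_k\le A_k\rho^2+6\sqrt{B_k}$ by \eqref{eq:regret1}. For $A_k>1$, Step~2,
the Cauchy--Schwarz inequality, and \eqref{eq:sums} give
\begin{equation}\label{eq:radius}
\begin{split}
 \norm{x^k-x^0}
 &\le\frac1{A_k-1}\sum_{j<k}\tau_j\omega_j
   \Bigl(\norm{z^{j+1}-x^0}+\frac1{B_j}\Bigr)\\
 &\le\Bigl(\frac{2V_k}{A_k-1}\Bigr)^{1/2}+\mathcal E_k
 \le\Bigl(\frac{A_k\rho^2}{A_k-1}+2\mathcal E_k\Bigr)^{1/2}+\mathcal E_k.
\end{split}
\end{equation}
Hence $\limsup_k\norm{x^k-x^0}\le\rho$. Every weak subsequential limit is
therefore a solution within distance $\rho$ of $x^0$, and so equals $\bar x$.
It follows that $x^k\weak\bar x$ and, by weak lower semicontinuity of the norm,
$\norm{x^k-x^0}\to\rho$. The Kadec--Klee property gives $x^k\to\bar x$.

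For $A_k\ge2$, the bound $\norm{x^k-x^0}\le K$ follows from \eqref{eq:radius}.
For $A_k<2$, the point $x^k$ is a convex combination of $z^0,\ldots,z^k$, and
$\norm{z^j-x^0}=\norm{u^j}/A_j\le B_j\le K$ for $j\le k$ by
Lemma~\ref{lem:compare}.
\end{proof}

\begin{corollary}\label{cor:reflexive}
Every reflexive Banach space has an equivalent norm for which ASAA converges
strongly to a solution of every solvable problem satisfying
Assumptions~\ref{ass:c} and~\ref{ass:T}. The limit is the solution nearest to
$x^0$ in that norm.
\end{corollary}

\begin{proof}
Use the norm of Proposition~\ref{prop:facts}(c) in Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
The $\ell^2$-sum of the spaces $\ell^n$, $n\ge2$, is reflexive and locally
uniformly convex, and its duality map has a closed form. As in Day's examples
\cite{Day}, it admits no equivalent uniformly convex norm.
Theorem~\ref{thm:main} applies to it directly.
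\end{example}

\section{Optimal gap rates with strong convergence}\label{sec:rate}

In this section and the next, $S^*\ne\emptyset$ and the modulus of convexity
of $X$ has power type $q\in[2,+\infty)$. Hilbert spaces have $q=2$, and
$L^\alpha$ has $q=\max\{2,\alpha\}$ for $1<\alpha<+\infty$. Let $p:=q/(q-1)$
and $J_pu:=\norm{u}^{p-2}Ju$, with $J_p0:=0$. The dual space is $p$-uniformly
smooth, so by \cite{Xu} there is $\kappa\ge1$ with
\begin{equation}\label{eq:xu}
 \norm{u+a}^p\le\norm{u}^p+p\ip{a}{J_pu}+\kappa\norm{a}^p
 \qquad\forall u,a\in X^*.
\end{equation}
The constants $K$ may now also depend on $q$ and $\kappa$. The algorithms use
$q$ but not $\kappa$.

\begin{lemma}\label{lem:block}
For each $R>0$ there are $\varepsilon_0,K_R>0$, depending only on $R$, $r$,
$L$, and $\norm{x^0-s}$, with the following property. Let $(a^j,\omega_j)$ be
normalised cuts at points $z^j\in B[x^0,R]$, $0\le j<N$, and suppose that
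\begin{equation}\label{eq:block}
 \frac1N\sum_{j<N}\ip{a^j}{z^j-y}\le\varepsilon(1+\norm{y-x^0})
 \qquad\forall y\in X
\end{equation}
for some $\varepsilon\in[0,\varepsilon_0]$. Then $\sum_j\omega_j\ge N/K_R$, and
$\widehat z:=\sum_j\omega_jz^j/\sum_j\omega_j$ satisfies $c(\widehat z)<0$ and
$\Gamma(\widehat z)\le K_R\varepsilon$.
\end{lemma}

\begin{proof}
Put $\ell=\norm{x^0-s}$. Averaging Lemma~\ref{lem:cut}(c) gives
\[
 r\le\varepsilon(1+\ell)+L(1+R+\ell)\frac1N\sum_j\omega_j.
\]
The first claim follows with $\varepsilon_0=r/(2+2\ell)$ and
$K_R=2L(1+R+\ell)/r$. Convexity gives $c(\widehat z)<0$. By
Lemma~\ref{lem:cut}(a),
$(\sum_j\omega_j)\ip{w}{\widehat z-y}\le N\varepsilon(1+\norm{y-x^0})$ for
$y\in C$ and $w\in T(y)$, which bounds $\Gamma(\widehat z)$.
\end{proof}

The following procedure establishes \eqref{eq:block} with $\varepsilon$ of
order $N^{-1/q}$. It stays close to its centre $b$ whenever $b$ is close to
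$S^*$, although it is not given that distance.

\begin{algorithm}[H]
\caption{Refinement $\mathcal R(b,N,\gamma)$}\label{alg:refine}
\textbf{Input:} $b\in X$, an integer $N\ge1$, and $\gamma>0$. Put
$\nu=N^{-1/p}$, $u^0=0$, and $\theta_0=\sigma_0=0$. For $j=0,\ldots,N-1$:
\begin{enumerate}[label=\textbf{Step \arabic*:},leftmargin=4.5em]
\item Obtain a normalised cut $(a^j,\omega_j)$ at $z^j=b-\gamma\sigma_jJ_pu^j$.
\item Set
\[
 u^{j+1}=u^j+\nu a^j,\quad
 \theta_{j+1}=\theta_j+\nu\ip{a^j}{J_pu^j},\quad
 \sigma_{j+1}=\max\{\sigma_j,\theta_{j+1}\}.
\]
\end{enumerate}
\textbf{Output:} the number $\sigma=\sigma_N$ and the point
$\sum_j\omega_jz^j/\sum_j\omega_j$, which is replaced by $b$ if all $\omega_j$
vanish.
\end{algorithm}

\begin{lemma}\label{lem:refine}
Let $U:=(\kappa+p\sigma)^{1/p}\ge1$. Then
\begin{align}
 \sigma^2&\le\nu^2U^p+4U\norm{b-\bar x}/\gamma,\label{eq:ref1}\\
 \norm{z^j-b}&\le\gamma\sigma U\qquad(0\le j<N),\label{eq:ref2}\\
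 \frac1N\sum_{j<N}\ip{a^j}{z^j-y}
 &\le N^{-1/q}\bigl(U\norm{b-y}+\gamma\sigma U^p\bigr)
 \qquad\forall y\in X.\label{eq:ref3}
\end{align}
\end{lemma}

\begin{proof}
Summing \eqref{eq:xu} and using $\nu^p=1/N$ gives
\begin{equation}\label{eq:ubound}
 0\le\norm{u^j}^p\le p\theta_j+\kappa\le U^p\qquad(0\le j\le N).
\end{equation}
Since $p\le2$, we get $\norm{J_pu^j}\le U^{p-1}\le U^{p/2}\le U$. This proves
\eqref{eq:ref2}. It also shows that $\delta_j:=\sigma_{j+1}-\sigma_j$ satisfies
$0\le\delta_j\le\nu U^{p/2}$.

Whenever $\delta_j>0$, one has $\theta_{j+1}=\sigma_{j+1}$. Therefore
\[
 \sigma_j(\theta_{j+1}-\theta_j)
 =\sigma_{j+1}\theta_{j+1}-\sigma_j\theta_j-\sigma_{j+1}\delta_j,
 \qquad
 \sigma_{j+1}\delta_j=\tfrac12(\sigma_{j+1}^2-\sigma_j^2+\delta_j^2).
\]
Also
$\nu\ip{a^j}{z^j-y}=\nu\ip{a^j}{b-y}-\gamma\sigma_j(\theta_{j+1}-\theta_j)$.
Summing, we obtain for $0\le i\le N$
\begin{equation}\label{eq:identity}
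 \nu\sum_{j<i}\ip{a^j}{z^j-y}
 =\ip{u^i}{b-y}
 +\gamma\Bigl(\tfrac12\sigma_i^2-\sigma_i\theta_i
 +\tfrac12\sum_{j<i}\delta_j^2\Bigr).
\end{equation}

Take $i=N$. We have $\sum_j\delta_j^2\le\sigma^2$, and $-\theta_N\le\kappa/p$
by \eqref{eq:ubound}. The bracket is thus at most
$\sigma(\sigma+\kappa/p)\le\sigma U^p$. Division by $N\nu=N^{1/q}$ gives
\eqref{eq:ref3}.

Next take $y=\bar x$ and an index $i$ with $\theta_i=\sigma$, so that
$\sigma_i=\sigma$. The left-hand side of \eqref{eq:identity} is nonnegative by
Lemma~\ref{lem:cut}(b), and $\sum_j\delta_j^2\le\sigma\nu U^{p/2}$. Hence
\[
 \sigma^2\le2U\norm{b-\bar x}/\gamma+\sigma\nu U^{p/2}
 \le2U\norm{b-\bar x}/\gamma+\tfrac12\sigma^2+\tfrac12\nu^2U^p,
\]
which is \eqref{eq:ref1}.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $(x^k)$ be generated by ASAA. For $n\ge1$, let $\widehat x^n$ be the point
returned by $\mathcal R(x^{2^n},2^n,1)$. Then $\widehat x^n\to P_{S^*}(x^0)$
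strongly. Moreover, there are $n_0$ and $K$, depending only on $r$, $L$,
$\norm{x^0-s}$, $\rho$, $q$, and $\kappa$, such that
\[
 c(\widehat x^n)<0,\qquad\Gamma(\widehat x^n)\le K2^{-n/q}
 \qquad\forall n\ge n_0.
\]
Consequently, the most recent output after $N$ evaluations in total has gap
$O(N^{-1/q})$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:main}(b), the numbers $d_n:=\norm{x^{2^n}-\bar x}$ are
bounded by $K$ and tend to zero. In the $n$th call, \eqref{eq:ref1} and
$U\le U^p$ give
\[
 \sigma^2\le(2^{-2n/p}+4d_n)(\kappa+p\sigma).
\]
Thus $\sigma,U\le K$, and $\sigma\to0$ as $n\to\infty$. By \eqref{eq:ref2},
$\norm{\widehat x^n-\bar x}\le d_n+\sigma U\to0$, and all the points $z^j$ lie
in $B[x^0,K]$. By \eqref{eq:ref3}, condition \eqref{eq:block} holds with
$\varepsilon=K2^{-n/q}$, so Lemma~\ref{lem:block} applies for $n\ge n_0$.

Computing $\widehat x^1,\ldots,\widehat x^{n+1}$ takes fewer than
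$3\cdot2^{n+1}$ evaluations, including those of ASAA. If $\widehat x^n$ is the
most recent output after $N$ evaluations, then $2^n>N/6$.
\end{proof}

\begin{remark}\label{rem:optimal}
The order $N^{-1/q}$ cannot be improved, even if strong convergence is given
up. We recall the resisting construction of Nemirovski and Yudin \cite{NY} to
check that it applies to $\Gamma$. Let $X=\ell^q$, $x^0=s=0$,
$c(x)=\norm{x}-1$, and $T=\partial f$, where
$f(x)=\max_{1\le i\le N+1}\epsilon_ix_i$ and $\epsilon_i=\pm1$. The constants
of Theorem~\ref{thm:rate} are uniform on this family.

When a deterministic method calls $T$ at $z$, select a still unsigned index
$i$ maximising $|z_i|$, and fix its sign so that $\epsilon_iz_i=|z_i|$. Return
$\epsilon_je_j^*$ for a signed index $j$ maximising $\epsilon_jz_j$. This
belongs to $T(z)$ whatever the later signs are. After $N$ calls, one index $i$
remains. Choose its sign so that the output $x$ satisfies $\epsilon_ix_i\ge0$.
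Then $y=-(N+1)^{-1/q}\sum_j\epsilon_je_j\in C$ and $\epsilon_ie_i^*\in T(y)$,
so $\Gamma(x)\ge\frac12(N+1)^{-1/q}$.
\end{remark}

\section{Strongly monotone point-to-set operators}\label{sec:sm}

Let $p=q=2$, as in a Hilbert space. Recall that $T$ is $\mu$-strongly
monotone, with $\mu>0$, if $\ip{v-w}{z-y}\ge\mu\norm{z-y}^2$ whenever
$v\in T(z)$ and $w\in T(y)$. In that case the proof of
Lemma~\ref{lem:cut}(b) gives
$\ip{a}{z-\bar x}\ge\mu\omega\norm{z-\bar x}^2$. By convexity, the average
$\widehat z$ of Lemma~\ref{lem:block} then satisfies
\begin{equation}\label{eq:smblock}
 \norm{\widehat z-\bar x}^2
 \le\frac{K_R}{\mu N}\sum_{j<N}\ip{a^j}{z^j-\bar x}.
\end{equation}

We add a second refinement to each stage. Put $\xi^0=x^0$ and $m_1=1$. For
$n\ge1$, compute $\widehat x^n$ as in Theorem~\ref{thm:rate} and proceed as
follows.
\begin{enumerate}[label=(\roman*)]
\item Set $b^n=\xi^{n-1}$ if $\norm{\xi^{n-1}-\widehat x^n}\le1/n$, and
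$b^n=\widehat x^n$ otherwise.
\item Let $\sigma$ and $\xi^n$ be the output of
$\mathcal R(b^n,2^n,m_n2^{-n/2})$.
\item If $\sigma\le1$, report $\widetilde x^n=\xi^n$ and set $m_{n+1}=m_n$.
Otherwise report $\widetilde x^n=\widehat x^n$ and set $m_{n+1}=m_n+1$.
\end{enumerate}
The first $n$ stages use fewer than $5\cdot2^n$ evaluations, and no constant of
the problem enters the rules.

\begin{theorem}\label{thm:strongmono}
The conclusions of Theorem~\ref{thm:rate}, with $q=2$, hold for
$(\widetilde x^n)$. If $T$ is in addition strongly monotone, then
\[
 \norm{\widetilde x^n-\bar x}=O(2^{-n/2}).
\]
In that case the most recent output after $N$ evaluations is at distance
$O(N^{-1/2})$ from the solution.
\end{theorem}

\begin{proof}
Write $\nu=2^{-n/2}$, and let $\sigma$, $U$, and $z^j$ refer to the call in
(ii). We have $1\le m_n\le n$ and $\norm{b^n-\widehat x^n}\le1/n$. At a stage
with $\sigma\le1$, one has $U^2\le\kappa+2$, and \eqref{eq:ref2} gives
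$\norm{z^j-b^n}\le n\nu U$, which tends to zero. At such a stage,
\eqref{eq:ref3} gives \eqref{eq:block} with $\varepsilon=K\nu$. At every other
stage $\widetilde x^n=\widehat x^n$. Lemma~\ref{lem:block} and
Theorem~\ref{thm:rate} now prove the first assertion.

Let $T$ be $\mu$-strongly monotone, and allow $K$ to depend on $\mu$. Put
$t_n:=\norm{b^n-\bar x}/\nu$, so that $t_n\le K/\nu$. Inequality
\eqref{eq:ref1} reads
\begin{equation}\label{eq:sigmasm}
 \sigma^2\le\nu^2U^2+4Ut_n/m_n.
\end{equation}
Since $U^2=\kappa+2\sigma$, it implies $U^4\le2\kappa^2+8U^2+32Ut_n/m_n$.
Divide by $U\ge1$ and use $8U\le U^3/2+32$ to obtain
\begin{equation}\label{eq:Usm}
 U^3\le K(1+t_n/m_n).
\end{equation}
As $\sigma\le U^2$, \eqref{eq:ref2} gives $\norm{z^j-b^n}\le m_n\nu U^3\le K$,
and \eqref{eq:ref3} gives
\begin{equation}\label{eq:gapsm}
 2^{-n}\sum_j\ip{a^j}{z^j-y}\le\nu U\norm{b^n-y}+m_n\nu^2U^4.
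\end{equation}
By \eqref{eq:Usm}, $U\le K\nu^{-1/3}$. Thus \eqref{eq:block} holds with
$\varepsilon=Kn\nu^{2/3}\to0$, and \eqref{eq:smblock} applies for large $n$.
Combining it with \eqref{eq:gapsm} at $y=\bar x$ and with \eqref{eq:Usm},
\begin{equation}\label{eq:recursion}
 2^n\norm{\xi^n-\bar x}^2\le K(Ut_n+m_nU^4)\le K(t_n^{4/3}+m_n).
\end{equation}

In particular, $\norm{\xi^n-\bar x}^2\le K2^{-n/3}$ for large $n$. Applying
\eqref{eq:smblock} and \eqref{eq:ref3} to the call that defines
$\widehat x^n$ gives $\norm{\widehat x^n-\bar x}^2\le K2^{-n/2}$ for large
$n$. The test in (i) is therefore eventually always passed, so that
$b^{n+1}=\xi^n$. From then on, \eqref{eq:recursion} and Young's inequality
yield
\[
 t_{n+1}^2\le K(t_n^{4/3}+m_n)\le\tfrac12t_n^2+Km_n.
\]
Because $(m_n)$ is nondecreasing, induction gives $t_n^2=O(m_n)$.

Suppose that $m_n\to+\infty$. Then $t_n/m_n\to0$, so $U$ stays bounded by
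\eqref{eq:Usm}, and $\sigma\to0$ by \eqref{eq:sigmasm}. Rule~(iii) would then
stop increasing $m_n$, a contradiction. Hence $(m_n)$ is eventually constant.
Consequently $(t_n)$ is bounded and $\widetilde x^n=\xi^n$ for large $n$, and
\eqref{eq:recursion} completes the proof.
\end{proof}

\section{Dispensing with the Minty oracle in FSPA}\label{sec:fspa}

We now adopt the setting of \cite{DM}, except for its oracle assumption. Thus
$X=X^*$ is a Hilbert space, $C\subseteq\dom T$, $S^*\ne\emptyset$, the point
$s$ is known, and $\partial c$ is bounded on bounded subsets of $X\setminus C$.
Given a trial point $\widetilde y^k$, FSPA sets
\[
 y^k=\widetilde y^k+
 \frac{[c(\widetilde y^k)]_+}{[c(\widetilde y^k)]_+-c(s)}\,(s-\widetilde y^k),
 \qquad v^k\in T(y^k),\qquad
 x^{k+1}=P_{C_k\cap H_k\cap W_k}(x^0).
\]
Here $H_k=\{x:\ip{v^k}{x-y^k}\le0\}$ and $W_k=\{x:\ip{x^0-x^k}{x-x^k}\le0\}$.
The set $C_k$ is $X$ if $x^k\in C$, and is otherwise
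$\{x:c(x^k)+\ip{g^k}{x-x^k}\le0\}$ with $g^k\in\partial c(x^k)$. The
following facts are proved in \cite[Lemmas~4.1--4.3]{DM} by arguments that do
not involve the oracle assumption, and so hold for arbitrary trial points:
$S^*\subseteq W_k$, the sequence $\norm{x^k-x^0}$ is nondecreasing and at most
$\rho$, and
\begin{equation}\label{eq:fspafacts}
 \sum_k\norm{x^{k+1}-x^k}^2\le\rho^2,\qquad\dist(x^k,C)\to0.
\end{equation}

Split the iteration indices into consecutive blocks $I_1,I_2,\ldots$ with
$|I_n|=n$. For $k\in I_n$, use the forward candidate
\begin{equation}\label{eq:forward}
 \widetilde y^k=x^k-\bar a^k,
\end{equation}
where $\bar a^k$ is the arithmetic mean of the vectors $a^j$ with $j\in I_n$
and $j<k$, and is zero if there are none. The pair $(a^k,\omega_k)$ is a
normalised cut at $\widetilde y^k$. If $c(\widetilde y^k)<0$, then
$y^k=\widetilde y^k$, and we form this cut with the vector $v^k$ that defines
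$H_k$. Each iteration thus calls $T$ once.

\begin{theorem}\label{thm:fspa}
With the trial points \eqref{eq:forward} and arbitrary selections, the FSPA
iterates converge strongly to $P_{S^*}(x^0)$.
\end{theorem}

\begin{proof}
Consider $\ip{a^k}{\bar a^k}=\ip{a^k}{x^k-\widetilde y^k}$. If
$c(\widetilde y^k)<0$, it is at most $\norm{x^{k+1}-x^k}$, because
$x^{k+1}\in H_k$. Otherwise it is at most $\dist(x^k,C)$, because
$\ip{a^k}{y-\widetilde y^k}\le0$ for all $y\in C$. By \eqref{eq:fspafacts},
\[
 \eta_n:=\max_{k\in I_n}[\ip{a^k}{\bar a^k}]_+\to0.
\]
We now use Blackwell's averaging estimate \cite{Blackwell}. The sum $\Sigma_i$
of the first $i$ vectors $a^k$ of block $I_n$ satisfies
$\norm{\Sigma_{i+1}}^2\le\norm{\Sigma_i}^2+2i\eta_n+1$. Therefore
\[
 \norm{\Sigma_i/i}\le\sqrt{\eta_n}+i^{-1/2}\qquad(1\le i\le n).
\]

Let $\ell_n:=\sum_{k\in I_n}\norm{x^{k+1}-x^k}$. The Cauchy--Schwarz inequality
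and \eqref{eq:fspafacts} give $\sum_n\ell_n^2/n\le\rho^2$. Hence $\ell_n\to0$
along a subsequence, to which we restrict $n$. If $b^n$ is the first iterate
of block $I_n$, then
\[
 \Delta_n:=\frac1n\sum_{k\in I_n}\norm{\widetilde y^k-b^n}
 \le\ell_n+\sqrt{\eta_n}+\frac2{\sqrt n}\to0,
\]
and, for every $y\in X$,
\[
 \frac1n\sum_{k\in I_n}\ip{a^k}{\widetilde y^k-y}
 \le\Delta_n+\bigl(\sqrt{\eta_n}+n^{-1/2}\bigr)\norm{b^n-y}.
\]
All trial points lie in $B[x^0,R]$ with $R=\rho+1$. For large $n$,
Lemma~\ref{lem:block} therefore provides averages $\widehat z^n\in C$ with
$\Gamma(\widehat z^n)\to0$ and $\norm{\widehat z^n-b^n}\le K_R\Delta_n\to0$.
By Lemma~\ref{lem:minty}, a weak cluster point $x$ of $(b^n)$ lies in $S^*$.
Thus $\rho\le\norm{x-x^0}\le\lim_k\norm{x^k-x^0}\le\rho$. Since
$\bar x\in W_k$,
\[
 \norm{x^k-\bar x}^2\le\rho^2-\norm{x^k-x^0}^2\to0.\qedhere
\]
\end{proof}

\section{Positioning with respect to the closest methods}\label{sec:pos}

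Table~\ref{tab:compare} lists what each method requires and what it delivers.

\begin{table}[H]
\centering\small
\caption{Methods for nonsmooth monotone problems.}\label{tab:compare}
\begin{tabularx}{\textwidth}{YYYY}
\toprule
Method & Space & Requirements & Conclusion\\
\midrule
Iterative regularisation \cite{BP,AKL}
& Hilbert, or uniformly convex and uniformly smooth
& Projections; bounds on $T$
& Strong convergence\\ \addlinespace
Bregman forward--backward \cite{BuiCombettes}
& Reflexive
& Resolvent of the point-to-set part
& Weak convergence\\ \addlinespace
Relaxed projections \cite{BCDM}
& Hilbert
& Selections; inner feasibility loop; boundedness conditions
& Weak convergence of averages\\ \addlinespace
FSPA \cite{DM}
& Hilbert
& Oracle \eqref{eq:oracle}; known Slater point; boundedness conditions
& Nearest solution; best-iterate gap $O(N^{-1/2})$ plus oracle error\\
\addlinespace
ASAA
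& Any E-space; any reflexive space after renorming
& Arbitrary selections; existence of a Slater point
& Nearest solution, or divergence if none exists\\ \addlinespace
ASAA with refinement
& Convexity of power type $q$
& As for ASAA
& Nearest solution; last-iterate gap $O(N^{-1/q})$\\
\bottomrule
\end{tabularx}
\end{table}

Theorem~\ref{thm:main} reaches the conclusion of \cite[Theorem~4.5]{DM} on a
strictly larger class of problems and spaces. In Hilbert space,
Theorem~\ref{thm:strongmono} replaces the best-iterate estimates of
\cite[Lemma~4.4 and Theorem~5.5]{DM} by last-iterate estimates at feasible
points, and raises the distance exponent from $1/4$ to $1/2$. Here $N$ counts
single evaluations, while in \cite{DM} it counts calls to the oracle
\eqref{eq:oracle}. Our gap bounds concern $\Gamma$, and transfer to $[\Phi]_+$
when $C$ is bounded.

The gap order on its own is classical for mirror descent \cite{NY}. For
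functional constraints in Euclidean space, recent primal methods bound the gap
and the infeasibility \cite{ZHM,YJSY}, and faster rates are available for
Lipschitz operators with smooth constraints \cite{WLO}. The contribution of
Theorem~\ref{thm:rate} is to attain the optimal nonsmooth order along a
sequence that also converges in norm to the nearest solution.

\section{Conclusion}

Under Slater's condition, arbitrary forward evaluations suffice to solve
point-to-set monotone variational inequalities in norm in every reflexive
Banach space. With convexity of power type, norm convergence to the nearest
solution costs nothing in the order of the Minty gap.

Some limitations remain. ASAA must evaluate the duality map, which need not be
explicit after an abstract renorming. No rate in norm is claimed for merely
monotone operators. Theorem~\ref{thm:fspa} concerns the averaged candidate
\eqref{eq:forward}, and does not cover the memoryless candidate used in the
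experiments of \cite{DM}. The methods have not been tested numerically.

\end{document}
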